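\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{\Large Information Design with Limited Correlation\\ in Allocation with Costly Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal keeps a good or allocates it to one of $n\ge2$ agents. She has no transfers but can check signals at a cost. Types are independent and can fall on either side of her reserve value. Chen, Hu and Yang (2022) find the agent-optimal and the principal-optimal information when signals are designed independently. We let the designer secretly draw one of $m$ profiles of independent experiments, each unbiased about its own agent's type. When all prior means are below the reserve value, we find the exact $m$ at which each of their two solutions stops being optimal. In any fixed environment, the principal's least loss relative to the first best has exact order $m^{-(1-1/n)}$, or $1/m$ if she observes the draw. The lower bounds hold even with $m$ replaced by the exponential of the draw's entropy. For identical agents and fixed $m$, we also find her limiting payoff as $n$ grows.
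\end{abstract}

\section{Introduction}

This paper asks how much correlation an information designer needs in the allocation problem of \cite{bdl14}. The setting is that of \cite{chy22}, henceforth CHY. A principal either keeps a good, which is worth $R$ to her, or gives it to one of $n\ge2$ agents. Its value in an agent's hands is his type. Types are independent and may lie above or below $R$. A designer decides what each agent learns about his type, and the principal can pay to check what he has learned.

CHY show that, among independent designs, full information is best for the principal. When all prior means are below $R$, the agents are jointly best served by pooling high types at the signal that just pays for a check. Their concluding section leaves principal-optimal design with correlation open.

We keep their experiments and correlate only the designer's choice among them. The designer secretly draws one of $m$ profiles of experiments. Each experiment examines one agent and gives him an unbiased estimate of his type, so $m=1$ is independent design. The draw can serve as a password. For instance, an assessor may pick one of several assessment formats, in such a way that an applicant recognizes the format only when his assessment is favorable. Naming the format then supports a claim at no cost to the principal. However, a weak applicant can guess, and the principal must learn the right answer from the other applicants.

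Our first results say exactly how far the solutions of CHY extend. Suppose all prior means are below $R$. We give explicit numbers $m^A<m^P$ such that their agent-optimal information remains optimal if and only if $m<m^A$, and full information remains principal-optimal if and only if $m\le m^P$. With uniform types on $[0,1]$, $R=0.7$ and checking cost $0.1$, it takes exactly six possible draws to help the agents and ten to help the principal.

Our main result is a tight lower bound on the principal's loss, and it needs no condition on the means. In any fixed environment, her least loss relative to the first best is
\[
\Theta\bigl(m^{-(1-1/n)}\bigr).
\]
No draw of finite entropy attains the first best. If the principal observes the draw, the order improves to $1/m$. The exponents differ because agents with bad news must together know enough about the draw to recognize a true claim, while each must know too little to forge one. An entropy inequality turns this conflict into the lower bound. A design that gives each agent one $n$th of the draw matches it without any checks.

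Finally, for identical agents and fixed $m$, we compute the principal's payoff as $n$ grows. In the limit she does best by using either checks alone or passwords alone.

Section \ref{sec:model} presents the model and Section \ref{sec:bench} the benchmarks. Sections \ref{sec:agent} and \ref{sec:principal} take the agents' and the principal's side in turn. Section \ref{sec:many} treats many agents, and Section \ref{sec:conc} concludes. Proofs are in Appendix \ref{sec:proofs}.

\subsection*{Related literature}

We draw on work on costly verification, on randomized information structures, and on authentication.

In costly verification, the closest paper is CHY; its journal version \citep{chy25} concerns a single agent. CHY note that correlation does not affect the principal-worst payoff, and they regard the unknown form of the optimal mechanism as the obstacle to studying the principal-optimal payoff. We avoid that obstacle by bounding all mechanisms at once. \cite{kk23} study a principal who holds an exogenous signal correlated with a single agent's type. The scores in our proof of Proposition \ref{prop:principal} adapt the flattened values of \cite{bdl14,bdl19}; see also \cite{hl26}. A password that is guessed with probability $1/m$ resembles the limited penalty of \cite{mz17}. The shortlist and the cutoff equation in Section \ref{sec:many} are analogues of theirs.

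It is known that secret randomization over information structures can relax incentive constraints. Building on \cite{cm88}, \cite{k20} and \cite{z23} use it in mechanism design. \cite{k21} uses it in cheap talk, where the idea of encrypting a sender's information goes back to \cite{w96}. \cite{knpw26} study two opposed agents with exogenous signals and no transfers. Our contribution is to determine how much randomization is needed.

Lower bounds on the secret key of an authentication code are due to \cite{gms74} and \cite{s85}. We borrow from \cite{m00} the treatment of forgery as a hypothesis test. In those papers the verifier holds the key. Here she must recover it from agents who are all potential forgers, which produces the exponent $1-1/n$.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

There are $n\ge2$ agents with independent types. Type $t_i$ has distribution $F_i$, mean $\mu_i$ and a positive density on $T_i=[\underline t_i,\bar t_i]$. Allocating to $i$ gives the principal the net value $t_i-R$, and checking him costs $c_i>0$. Write $r_i=R+c_i$ and assume $\underline t_i<R<r_i<\bar t_i$. Each agent maximizes his probability of receiving the good.

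A \emph{lottery} specifies a distribution $\pi$ on a countable set of \emph{draws} $\omega$ and, for each draw, one experiment per agent. The draw is independent of the types. Agent $i$'s experiment uses $t_i$, $\omega$ and its own independent noise to produce a signal $x_i=(s_i,\lambda_i)$. We call $s_i\in T_i$ the \emph{estimate} and $\lambda_i$, which lies in a countable set, the \emph{label}. Every experiment is unbiased:
\begin{equation}\label{eq:U}
\E[t_i\mid x_i,\omega]=s_i.\tag{U}
\end{equation}
Thus, under each draw, the distribution of $s_i$ is a mean-preserving contraction of $F_i$, as in CHY. Moreover $\E[t_i\mid\bx,\omega]=s_i$, where $\bx=(x_1,\dots,x_n)$. We write $\E_\omega$ for expectation given the draw.

The lottery is common knowledge. Agent $i$ observes only $x_i$. Unless stated otherwise, the principal does not observe $\omega$. An \emph{$m$-lottery} has at most $m$ draws. Its entropy $\Ent(\pi)=-\sum_\omega\pi(\omega)\log\pi(\omega)$ is at most $\log m$.

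Labels let two signals with the same estimate carry different information about the draw. Allowing them only strengthens our impossibility results. Appendix \ref{sec:labels} shows that our results on the principal's payoff also hold without them.

\subsection{Direct mechanisms}

A check reveals the agent's signal. At reports $\bx$, a mechanism selects agent $i$ with probability $p_i(\bx)$, and selects and checks him with probability $q_i(\bx)$, where $0\le q_i\le p_i$ and $\sum_ip_i\le1$. The selected agent receives the good unless he is caught lying. Let $u_i=p_i-q_i$ be the probability of an unchecked allocation. Incentive compatibility requires, for each $i$ and almost every $x_i$,
\begin{equation}\label{eq:IC}
\E[p_i(\bx)\mid x_i]\ge\E[u_i(x_i',\bx_{-i})\mid x_i]\quad\text{for all }x_i'.\tag{IC}
\end{equation}
The principal's payoff is
\[
Y=\E\sum_i\bigl[p_i(\bx)(s_i-R)-q_i(\bx)c_i\bigr].
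\]
This is the multiple-agent program of CHY, with beliefs conditioned on one's own signal.\footnote{Richer procedures do not help. In any equilibrium, let $u_i$ be the probability that $i$ receives the good without being checked himself. An agent who imitates $x_i'$ is treated like $x_i'$ until he is checked, so \eqref{eq:IC} holds. The expected checking cost is at least $\sum_ic_i\E[p_i-u_i]$.} From now on, every mechanism is understood to satisfy \eqref{eq:IC}.

\subsection{Mechanism design and information design}

The designer chooses a lottery, and then the principal chooses a mechanism. Let $Y_m$ be the supremum of $Y$ over $m$-lotteries and mechanisms. Let $Y_m^{o}$ be the same supremum when the principal privately observes the draw, so that $p$ and $q$ may depend on $\omega$.

For the agents, let $P_m$ be the supremum of $\E\sum_ip_i$ over $m$-lotteries and mechanisms that are optimal for the principal given the lottery. As in CHY, her ties are thus resolved in the agents' favor.

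\section{Benchmarks and a guessing bound}\label{sec:bench}

The first-best payoff is $Y^{FB}=\E\max_i(t_i-R)^+$.

The \emph{always-check mechanism} selects and checks an agent with the highest $s_i-r_i$ if this number is nonnegative, and otherwise keeps the good. It is incentive compatible under every lottery. If all $\mu_i\le R$, it is optimal under full information \citep{bdl14}, where it yields
\[
Y^{FI}=\E\max_i(t_i-r_i)^+.
\]
By Proposition 10 of CHY, no independent design then yields more.

If all $\mu_i<R$, define $s_i^\dagger\in(\underline t_i,r_i)$ by $\E[t_i\mid t_i>s_i^\dagger]=r_i$. Proposition 8 of CHY, stated there for a common cost, says that pooling the types above $s_i^\dagger$ is agent-optimal among independent designs. The resulting allocation probability is
\[
P^{AO}=1-\prod_iF_i(s_i^\dagger).
\]
Our proofs recover these statements as the case $m=1$.

The next lemma limits unchecked allocation. Its proof lets an agent guess the draw and imitate a signal that this draw would produce.

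\begin{lemma}\label{lem:guess}
Fix an $m$-lottery, a mechanism and an agent $i$. Let $b$ and $a^\omega$, one for each draw, be bounded nonnegative functions of $x_i$. If $\theta_\omega\ge0$ and $\E_\omega[a^\omega]\le\theta_\omega\E_\omega[b]$ for every $\omega$, then
\[
\E[u_i\,a^\omega(x_i)]\le\Bigl(\sum_\omega\theta_\omega\Bigr)\E[p_i\,b(x_i)].
\]
\end{lemma}

Several of our designs share a simple form. The draw is uniform on $\{1,\dots,m\}$. A \emph{witness} is an agent whose label is always $\omega$. Agent $i$ \emph{holds the password above $y$} if his label is $\omega$ when $t_i>y$, and is an independent uniform element of $\{1,\dots,m\}$ otherwise. Condition \eqref{eq:U} holds if his estimate is $t_i$, or the mean of $t_i$ given its side of $y$. In both cases his own label is a best guess of $\omega$.

\section{Agent-optimal information design}\label{sec:agent}

Suppose all $\mu_i<R$. Let $y_i=\min\{R,s_i^\dagger\}$ and define
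\[
\hat A_i=\E[(t_i-R)\one\{t_i>y_i\}],\qquad
\hat B_i=\E[(R-t_i)\one\{t_i\le y_i\}],\qquad
m^A=\min_i\frac{\hat B_i}{\hat A_i}.
\]
We have $\hat A_i>0$ and $\hat B_i=R-\mu_i+\hat A_i$, so $m^A>1$.

\begin{prop}\label{prop:agent}
Suppose $\mu_i<R$ for all $i$.
\begin{enumerate}
\item If $m<m^A$, then $P_m=P^{AO}$.
\item If $m\ge m^A$, then $P_m\ge P^{AO}+(1-P^{AO})/m>P^{AO}$.
\end{enumerate}
\end{prop}

To see where $m^A$ comes from, let agent $i$ hold the password above $y_i$. Giving him the good whenever he names the draw earns $\hat A_i$ from high types and loses $\hat B_i/m$ to lucky low types. The principal is willing to do so once $m\ge\hat B_i/\hat A_i$. Part 1 says that no other design helps the agents sooner.

\section{Principal-related information design}\label{sec:principal}

\subsection{When full information remains principal-optimal}

Define
\[
A_i=\E\min\{c_i,(t_i-R)^+\},\qquad B_i=\E(R-t_i)^+,\qquad m^P=\min_i\frac{B_i}{A_i}.
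\]
For a lone, fully informed agent, $A_i$ is the gain from allocating to all types above $R$ without a check, relative to the always-check mechanism. The number $B_i$ is the loss from also allocating to the types below $R$.

\begin{prop}\label{prop:principal}
Suppose $\mu_i\le R$ for all $i$.
\begin{enumerate}
\item If $m\le m^P$, then $Y_m=Y^{FI}$, so full information is principal-optimal.
\item If $m>m^P$, then $Y_m>Y^{FI}$.
\end{enumerate}
\end{prop}

Part 1 is the harder direction. Pooling makes passwords profitable at a smaller $m$, as Proposition \ref{prop:agent} shows, and the designer may pool differently under different draws. The proof shows that, for $m\le m^P$, the information lost by pooling is worth at least as much as the password.

If all $\mu_i<R$, then $m^A<m^P$. Indeed, $A_i\le\hat A_i$ by inequality \eqref{eq:ahat} in the appendix, and $B_i>R-\mu_i+A_i$ because $r_i<\bar t_i$. Hence the agents gain from correlation no later than the principal does.

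\begin{example}
Let types be uniform on $[0,1]$, with $R=0.7$ and $c_i=0.1$. Then $s_i^\dagger=0.6$,
\[
m^A=\frac{0.24}{0.04}=6,\qquad m^P=\frac{0.245}{0.025}=9.8.
\]
With two agents, the maximal allocation probability is $0.64$ for all $m\le5$ and at least $0.7$ for $m=6$. Full information is principal-optimal exactly when $m\le9$.
\end{example}

\subsection{A lower bound on the principal's loss}

We now drop the condition on the means. Fix $\gamma\in(0,\min_ic_i]$ and $\rho>0$ such that, for every $i$, the events $\{t_i\le R-\gamma\}$ and $\{t_i\ge R+\gamma\}$ both have probability at least $\rho$. Call such types \emph{low} and \emph{high}.

\begin{prop}\label{prop:lower}
For every lottery of finite entropy and every mechanism,
\[
Y^{FB}-Y\ \ge\ \frac{\gamma\rho^{2n}}{6}\exp\Bigl\{-\Bigl(1-\frac1n\Bigr)\Ent(\pi)\Bigr\}.
\]
If the principal observes the draw, the same bound holds with $1$ in place of $1-1/n$.
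\end{prop}

Suppose the loss is of order $\varepsilon$, and consider an agent whose rivals are all low. If he is high, he must almost always get the good unchecked. If he is low, his best forgery must succeed with probability $O(\varepsilon)$. His low rivals must therefore hold about $\log(1/\varepsilon)$ units of information on the draw that he lacks when low. This is true of every agent. But signals are independent given the draw, so on average a low agent holds at least one $n$th of what all low agents hold together. At most the fraction $1-1/n$ of the entropy is left to test him.

\subsection{A matching design}\label{sec:design}

Let $D=\max_i\bar t_i-\min_i\underline t_i$.

\begin{prop}\label{prop:upper}
For every $m$ there are an $m$-lottery and a mechanism without checks such that
\[
Y^{FB}-Y\le\frac{8(2n+1)D}{M},\qquad\text{where } M=\lfloor m^{1/n}\rfloor^{\,n-1}.
\]
If the principal observes the draw, one can take $M=m$. Hence, for fixed $n$, $R$, priors and costs,
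\[
Y^{FB}-Y_m=\Theta\bigl(m^{-(1-1/n)}\bigr)\qquad\text{and}\qquad Y^{FB}-Y_m^{o}=\Theta(1/m).
\]
\end{prop}

A single password would not suffice, because a type just above $R$ could use it to claim the top. A separate password for each claim would use too many draws. We instead blur one password differently for different types.

Assume $M\ge4$, and put $k=\lfloor m^{1/n}\rfloor$ and $N=\lfloor M/4\rfloor$. Agent $i$'s \emph{grade} is
\[
g_i=\bigl\lceil N(t_i-R)^+/D\bigr\rceil\in\{0,\dots,N\}.
\]
If some grade is positive, the \emph{nominee} is the agent with the highest grade, with ties broken by index. Let $Q_i(g)$ be the probability that $i$ is the nominee when his grade is $g$. It is nondecreasing, and $Q_i(0)=0$. Call $g$ \emph{eligible} for $i$ if $Q_i(g)\ge1/N$. For each eligible $g$, choose a subset $S_i(g)$ of the cyclic group $\mathbb Z_M$ with
\begin{equation}\label{eq:S}
\{0,N+g\}\subseteq S_i(g)\subseteq\{0,1,\dots,N+g\},\qquad |S_i(g)|=\lfloor1/Q_i(g)\rfloor+1.
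\end{equation}
This is possible because the required size lies between $2$ and $N+1$. For ineligible $g$, let $S_i(g)=\mathbb Z_M$.

\paragraph{The lottery.} The draw $\omega=(\omega_1,\dots,\omega_n)$ is uniform on $\{1,\dots,k\}^n$. Agent $i$'s password $z_i\in\mathbb Z_M$ is $\omega_{-i}$, read through a fixed bijection. His estimate is $\E[t_i\mid g_i]$. His label consists of $g_i$, his share $\omega_i$, and a tag $\tau_i$, which is $z_i$ plus noise drawn uniformly from $S_i(g_i)$.

\paragraph{The mechanism.} With probability $N/(N+n)$, the principal finds the nominee $i$ from the reported grades and computes $z_i$ from the other agents' reported shares. She gives him the good if his reported grade is eligible and $\tau_i-z_i\in S_i(g_i)$. With probability $1/(N+n)$ for each $i$, she instead gives the good to $i$ if his reported grade is ineligible. In all other cases she keeps it.

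\medskip
The sets in \eqref{eq:S} become weakly smaller but strictly wider as the grade rises. An eligible agent who exaggerates therefore wastes at least one of the guesses that the higher grade allows him. This is just enough to deter him.

\section{Many agents}\label{sec:many}

Now let agents share a prior $F$, with mean $\mu$ and highest type $\bar t$, and a cost $c$. Let $e_m$ be the unique solution of
\[
m\,\E(t-e_m)^+=\E(e_m-t)^+.
\]
If an agent holds the password above $e_m$, then $e_m$ is his expected type given that his label equals the draw.

\begin{prop}\label{prop:many}
With identical agents, $Y_m\le\max\{e_m,\bar t-c\}-R$ for all $n$ and $m$. For fixed $m$, $Y_m$ converges to this bound as $n\to\infty$.
\end{prop}

For uniform types on $[0,1]$, the limiting loss is $\min\{c,\,1/(1+\sqrt m)\}$. In particular, the constant in the upper bound of order $m^{-(1-1/n)}$ cannot be made independent of $n$.

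\section{Concluding remarks}\label{sec:conc}

When prior means are below the reserve value, the solutions of CHY survive correlation up to exact thresholds. Whatever the means, a lottery over unbiased experiments approaches the first best only at the rate $m^{-(1-1/n)}$.

For an unobserved draw, the proof of Proposition \ref{prop:lower} uses \eqref{eq:U} only through $\E[t_i\mid\bx]=s_i$. This is the condition under which the objective of CHY is the principal's true payoff, and it cannot be dropped. To see this, encrypt the types in the manner of \cite{w96} and \cite{k21}. Take two uniform types on $[0,1]$ and $R=1/2$. Write $t_i$ as entry $j_i\in\mathbb Z_4$ of $(v_i,\frac12-v_i,\frac12+v_i,1-v_i)$, where $v_i\in[0,\frac14]$. Draw $(z_1,z_2)$ uniformly from $\mathbb Z_4^2$, and tell agent $i$ the triple $(v_i,\,j_i+z_i,\,z_{-i})$. The principal decodes the reports and allocates efficiently. Whatever an agent reports, his decoded entry is uniform, and his rival's decoded type is independently uniform on $[0,1]$. He wins with probability $3/8$ in any case, so truth-telling is an equilibrium and attains the first best.

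Two questions remain open. One is the threshold for the principal when some prior mean exceeds $R$. The other is the leading constant in the loss, since our bounds agree only in order.

\appendix
\section{Proofs}\label{sec:proofs}

By \eqref{eq:U}, $\E_\omega s_i=\mu_i$ and $\E_\omega\phi(s_i)\le\E\phi(t_i)$ for every convex $\phi$. We use these facts throughout. Let
\[
a_i(s)=\min\{c_i,(s-R)^+\},\qquad b_i(s)=(R-s)^+.
\]

\begin{proof}[Proof of Lemma \ref{lem:guess}]
Let $G_\omega$ be the law of $x_i$ under $\omega$, and let $U(x',\omega)=\E_\omega u_i(x',\bx_{-i})$. Multiply \eqref{eq:IC} by $b(x_i)$ and take expectations. Since signals are independent given the draw,
\begin{equation}\label{eq:const}
\E[p_ib]\ge\sum_\omega\pi(\omega)\,\E_\omega[b]\,U(x',\omega)\qquad\text{for every }x'.
\end{equation}
If $\E_\omega[b]>0$, define the measure $\nu_\omega(dx')=a^\omega(x')G_\omega(dx')/\E_\omega[b]$. Otherwise $a^\omega=0$ almost surely under $\omega$, and we set $\nu_\omega=0$. In both cases $\nu_\omega$ has mass at most $\theta_\omega$. Integrate \eqref{eq:const} against $\sum_{\omega'}\nu_{\omega'}$ and discard the nonnegative terms with $\omega'\ne\omega$. This gives
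\[
\Bigl(\sum_\omega\theta_\omega\Bigr)\E[p_ib]\ge\sum_\omega\pi(\omega)\int U(x',\omega)a^\omega(x')G_\omega(dx')=\E[u_ia^\omega].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:agent}]
Checking the cases $s_i<R$, $R\le s_i<r_i$ and $s_i\ge r_i$ gives the identity
\begin{equation}\label{eq:dec}
p_i(s_i-R)-q_ic_i=p_i(s_i-r_i)^++u_ia_i(s_i)-p_ib_i(s_i)-q_i\min\{c_i,(r_i-s_i)^+\}.
\end{equation}

\textbf{Step 1. Bounds for each draw.} The convex function $\phi(s)=(s-s_i^\dagger)^+/(r_i-s_i^\dagger)$ has $\E\phi(t_i)=1-F_i(s_i^\dagger)$ and dominates $\one\{s\ge r_i\}$. Hence
\begin{equation}\label{eq:tail}
\Pr(s_i\ge r_i\mid\omega)\le1-F_i(s_i^\dagger).
\end{equation}
If $s_i^\dagger<R$, then $a_i\le c_i\phi$ and $\hat A_i=c_i(1-F_i(s_i^\dagger))$. If $s_i^\dagger\ge R$, then $a_i(s)\le(s-R)^+$ and $\hat A_i=\E(t_i-R)^+$. In both cases,
\begin{equation}\label{eq:ahat}
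\E_\omega a_i\le\hat A_i.
\end{equation}
Also, $\E_\omega b_i=R-\mu_i+\E_\omega(s_i-R)^+\ge R-\mu_i+\E_\omega a_i$. As $z/(R-\mu_i+z)$ increases in $z\ge0$, we get $\E_\omega a_i\le(\hat A_i/\hat B_i)\E_\omega b_i$. By Lemma \ref{lem:guess},
\begin{equation}\label{eq:ratio}
\E[u_ia_i]\le(m\hat A_i/\hat B_i)\,\E[p_ib_i].
\end{equation}

\textbf{Step 2. Part 1.} Let $m<m^A$. By \eqref{eq:dec} and \eqref{eq:ratio},
\[
Y\le\E\max_i(s_i-r_i)^+-\sum_i\Bigl(1-\frac{m\hat A_i}{\hat B_i}\Bigr)\E[p_ib_i]-\sum_i\E\bigl[q_i\min\{c_i,(r_i-s_i)^+\}\bigr].
\]
The always-check mechanism earns the first term, so it is optimal. Every optimal mechanism thus has $\E[p_ib_i]=0$, and $q_i=0$ almost surely on $\{s_i<r_i\}$. Lemma \ref{lem:guess} with $a^\omega=1$, $b=b_i$ and $\theta_\omega=1/(R-\mu_i)$ then gives $\E u_i=0$. So the good is allocated only if some $s_i\ge r_i$. By \eqref{eq:tail} and conditional independence, this has probability at most $P^{AO}$. Pooling above $s_i^\dagger$ and always checking attains the bound.

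\textbf{Step 3. Part 2.} Take $i$ with $m\hat A_i\ge\hat B_i$. Let him hold the password above $y_i$, with estimate equal to the mean of $t_i$ given its side of $y_i$. His low estimate is below $R$ and his high estimate lies in $(R,r_i]$, so $\E a_i=\hat A_i$. Let every $j\ne i$ be a witness, with estimate equal to the mean of $t_j$ given its side of $s_j^\dagger$.

Give $i$ the good unchecked if his label matches that of a fixed witness. Otherwise select and check some $j\ne i$ who reports $s_j=r_j$, if there is one. This is incentive compatible, since $i$'s label is a best guess of $\omega$ and $u_j=0$ for $j\ne i$. The payoff is $\hat A_i-\hat B_i/m$.

We verify that no mechanism earns more under this lottery. The first term on the right of \eqref{eq:dec} vanishes for every agent. For $j\ne i$ and a draw $\omega_0$, apply Lemma \ref{lem:guess} to $a_j\one\{\lambda_j=\omega_0\}$ and $b_j\one\{\lambda_j=\omega_0\}$, with $\theta_{\omega_0}=1$ and all other $\theta_\omega=0$. Summing over $\omega_0$ gives $\E[u_ja_j]\le\E[p_jb_j]$, so $j$ contributes at most zero. By \eqref{eq:ratio}, agent $i$ contributes at most
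\[
\Bigl(1-\frac{\hat B_i}{m\hat A_i}\Bigr)\E[u_ia_i]\le\hat A_i-\frac{\hat B_i}{m}.
\]
Our mechanism is therefore optimal. It keeps the good with probability
\[
\Bigl(1-\frac1m\Bigr)F_i(y_i)\prod_{j\ne i}F_j(s_j^\dagger)\le\Bigl(1-\frac1m\Bigr)(1-P^{AO}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:principal}]
For part 1, let $m\le m^P$ and fix an $m$-lottery and a mechanism. In Steps 1 and 2 we fix an agent and omit his index.

\textbf{Step 1. A score that bounds the payoff.} For each draw, let $y_\omega\ge0$ be the smallest number for which
\[
a^\omega(s)=\min\{c,(s-R-y_\omega)^+\}
\]
satisfies $\E_\omega a^\omega\le\E_\omega b/m$. By continuity it exists, and equality holds if $y_\omega>0$. Define the score
\[
Z=(s-R)^+-a^\omega(s)=\max\bigl\{\min\{(s-R)^+,y_\omega\},\,s-r\bigr\}\ge0.
\]
Lemma \ref{lem:guess} gives $\E[ua^\omega]\le\E[pb]$. Since $a^\omega\le c$,
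\begin{equation}\label{eq:score}
\E[p(s-R)-qc]\le\E[p(s-R)^+-ua^\omega-qc]\le\E[pZ].
\end{equation}

\textbf{Step 2. Comparing the score with full information.} We claim that
\begin{equation}\label{eq:icx}
\E_\omega(Z-z)^+\le\E(t-r-z)^+\qquad\text{for all }z\ge0.
\end{equation}
If $z\ge y_\omega$, then $(Z-z)^+=(s-r-z)^+$, and \eqref{eq:icx} follows from convexity. Let $0\le z<y_\omega$. Then $(Z-z)^+=(s-R-z)^+-a^\omega(s)$ and $\E_\omega a^\omega=\E_\omega b/m$, so
\[
\E_\omega(Z-z)^+=\E_\omega\Bigl[(s-R-z)^+-\frac{(s-R)^+}{m}\Bigr]-\frac{R-\mu}{m}.
\]
The bracket is at most $((1-1/m)(s-R)^+-z)^+$, which is convex in $s$. With $X=(1-1/m)(t-R)^+$, it therefore suffices to show that
\[
h(z):=\E(X-z)^+-\E(t-r-z)^+-\frac{R-\mu}{m}\le0\qquad\text{for all }z\ge0.
\]
The function $h$ is Lipschitz, with $h'(z)=\Pr(t-R>z+c)-\Pr(X>z)$ almost everywhere. For $m\ge2$, the event $X>z$ is the event $t-R>mz/(m-1)$. Hence $h'\le0$ for $z<(m-1)c$ and $h'\ge0$ for $z>(m-1)c$. For $m=1$, $h'\ge0$ throughout. In either case $h$ is bounded by the larger of its value at zero and its limit at infinity. These are $A-B/m\le0$ and $-(R-\mu)/m\le0$, which proves \eqref{eq:icx}.

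\textbf{Step 3. Part 1.} By \eqref{eq:score}, $Y\le\E\max_iZ_i$. Given $\omega$, the scores are independent. For any independent $W\ge0$, the identity $\max\{Z_i,W\}=W+(Z_i-W)^+$ and \eqref{eq:icx} show that replacing $Z_i$ by $(t_i-r_i)^+$ weakly raises the expected maximum. Replacing the scores one at a time gives $Y\le Y^{FI}$. Full information attains this bound.

\textbf{Step 4. Part 2.} Take $i$ with $mA_i>B_i$. Let every estimate equal the true type. Agent $i$ holds the password above $R$, and the others are witnesses. If all $j\ne i$ report $s_j\le r_j$, give $i$ the good unchecked when his label matches that of a fixed witness, and keep it otherwise. At all other reports, use the always-check mechanism.

Only $i$ ever receives the good unchecked. His chance of doing so is $\prod_{j\ne i}F_j(r_j)$ times the probability that his reported label is $\omega$, which truth-telling maximizes. So \eqref{eq:IC} holds. The gain over $Y^{FI}$ is
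\[
\prod_{j\ne i}F_j(r_j)\Bigl[\E(t_i-R)^+-\frac{B_i}{m}-\E(t_i-r_i)^+\Bigr]=\prod_{j\ne i}F_j(r_j)\Bigl[A_i-\frac{B_i}{m}\Bigr]>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\Delta=Y^{FB}-Y$ and $\varepsilon=2\Delta/(\gamma\rho^{2n})$. We may assume $\varepsilon<1$. Since $\E[t_i\mid\bx]=s_i$, we have $\Delta=\E\ell$, where
\[
\ell=\max_j(t_j-R)^+-\sum_jp_j(t_j-R)+\sum_jq_jc_j.
\]
Note that $\ell\ge p_i(R-t_i)^+\ge0$ for each $i$.

We introduce auxiliary variables. Draw $\omega$ from $\pi$. Given $\omega$, draw $L_i$ from the law of $x_i$ given that $t_i$ is low, and $H_i$ from its law given that $t_i$ is high, with all $2n$ variables conditionally independent. Types are independent of the draw. So $L=(L_1,\dots,L_n)$ has the law of $\bx$ given that all types are low, and $(H_i,L_{-i})$ has the law of $\bx$ given that $t_i$ is high and the rest are low. Both events have probability at least $\rho^n$.

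\textbf{Step 1. True claims are accepted.} If $t_i$ is high and the rest are low, then $\ell\ge\gamma(1-p_i)+\gamma q_i=\gamma(1-u_i)$. Therefore
\[
\alpha_i:=\E u_i(H_i,L_{-i})\ge1-\Delta/(\gamma\rho^n)\ge1-\varepsilon.
\]

\textbf{Step 2. There is little pooling across $R$.} Let
\[
\Gamma_i=\E(R-t_i)^+-\E(R-s_i)^+=\E(t_i-R)^+-\E(s_i-R)^+,
\]
and let $W=\max_{j\ne i}(t_j-R)^+$. Jensen's inequality given $\bx$ yields
\[
Y\le\E\max_j(s_j-R)^+\le\E\max\{s_i-R,W\}.
\]
Hence $\Delta\ge\E[(t_i-R-W)^+-(s_i-R-W)^+]$. The variable $W$ is independent of $(t_i,s_i)$. Given any value of $W$, the bracket has nonnegative mean, and given $W=0$ its mean is $\Gamma_i$. As $\Pr(W=0)\ge\rho^n$, we obtain $\Gamma_i\le\Delta/\rho^n$.

\textbf{Step 3. Forged claims are rejected.} Let $\kappa(\cdot\mid L_i)$ be a regular conditional law of $H_i$ given $L_i$. Suppose $i$ reports a sample from $\kappa(\cdot\mid x_i)$. He then receives the good unchecked with probability
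\[
\tilde u(\bx)=\int u_i(x',\bx_{-i})\,\kappa(dx'\mid x_i)\in[0,1].
\]
Let $\beta_i=\E\tilde u(L)$. The variable $\E[(R-t_i)^+\mid\bx]-(R-s_i)^+$ is nonnegative and has mean $\Gamma_i$. Therefore
\begin{align*}
\gamma\rho^n\beta_i\le\E[(R-t_i)^+\tilde u]
&\le\E[(R-s_i)^+\tilde u]+\Gamma_i\\
&\le\E[(R-s_i)^+p_i]+\Gamma_i&&\text{(by \eqref{eq:IC})}\\
&\le\E[(R-t_i)^+p_i]+\Gamma_i&&\text{(Jensen's inequality)}\\
&\le\Delta+\Delta/\rho^n.
\end{align*}
Thus $\beta_i\le\varepsilon$.

\textbf{Step 4. Telling them apart takes information.} We use the chain rule and the data processing inequality \citep[Chapter 2]{ct06}. The conditional mutual information $I(H_i;L_{-i}\mid L_i)$ is the relative entropy of the law of $(H_i,L)$ with respect to the law in which $H_i$ is resampled from $\kappa(\cdot\mid L_i)$. A test that accepts with probability $u_i$ accepts with probability $\alpha_i$ under the first law and $\beta_i$ under the second. By data processing,
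\begin{align}
I(H_i;L_{-i}\mid L_i)&\ge\alpha_i\log\frac{\alpha_i}{\beta_i}+(1-\alpha_i)\log\frac{1-\alpha_i}{1-\beta_i}\nonumber\\
&\ge(1-\varepsilon)\log\frac1\varepsilon-\log2\ \ge\ \log\frac1{3\varepsilon}.\label{eq:test}
\end{align}
The last step uses $\varepsilon\log(1/\varepsilon)\le1/e<\log(3/2)$. If $\varepsilon=0$, the bound reads $+\infty$.

\textbf{Step 5. The information available.} Given $(\omega,L_i)$, the variables $H_i$ and $L_{-i}$ are independent. So
\[
I(H_i;L_{-i}\mid L_i)\le I(\omega;L_{-i}\mid L_i)=I(\omega;L)-I(\omega;L_i).
\]
Write $L_{<i}=(L_1,\dots,L_{i-1})$. Conditional independence also gives
\[
I(\omega;L)=\sum_iI(\omega;L_i\mid L_{<i})\le\sum_iI(\omega,L_{<i};L_i)=\sum_iI(\omega;L_i).
\]
All these terms are at most $\Ent(\pi)<\infty$. Summing \eqref{eq:test} over $i$,
\[
n\log\frac1{3\varepsilon}\le nI(\omega;L)-\sum_iI(\omega;L_i)\le(n-1)I(\omega;L)\le(n-1)\Ent(\pi).
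\]
This rearranges to the stated bound.

If the principal observes the draw, Steps 1 to 4 hold with $(\bx,\omega)$ in place of $\bx$ and $(L_{-i},\omega)$ in place of $L_{-i}$. They give
\[
\log\frac1{3\varepsilon}\le I(H_i;L_{-i},\omega\mid L_i)=I(H_i;\omega\mid L_i)\le\Ent(\pi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
If $M<4$, keeping the good meets the bound. Otherwise use the design of Section \ref{sec:design}, reading any malformed label as a fixed valid one. It has $k^n\le m$ draws. It satisfies \eqref{eq:U}, because $x_i$ depends on $t_i$ only through $g_i$.

\textbf{Step 1. Incentives.} Fix agent $i$, with true grade $g$ and tag $\tau$, and omit his index from $Q$, $S$ and $z$. Given his signal, $z$ is uniform on $\tau-S(g)$ and independent of the other grades. His reported share and estimate do not affect his own payoff. Measure payoffs in units of $N/(N+n)$. An ineligible report yields $1/N$. An eligible report $g'$ with tag $\tau'$ yields
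\begin{equation}\label{eq:dev}
Q(g')\,\frac{|(\tau-S(g))\cap(\tau'-S(g'))|}{|S(g)|}.
\end{equation}

If $g$ is ineligible, truth-telling yields $1/N$, while \eqref{eq:dev} equals $Q(g')|S(g')|/M\le2/M\le1/N$.

If $g$ is eligible, truth-telling yields $Q(g)\ge1/N$. For $g'\le g$, \eqref{eq:dev} is at most $Q(g')\le Q(g)$. Now let $g'>g$. Since $N+g'\le M/2$, the set $\tau'-S(g')$ contains two points at cyclic distance $N+g'$. Any two points of $\tau-S(g)$ are at cyclic distance at most $N+g$. So the intersection in \eqref{eq:dev} has at most $|S(g')|-1\le1/Q(g')$ points, and \eqref{eq:dev} is at most $1/|S(g)|<Q(g)$. Thus \eqref{eq:IC} holds.

\textbf{Step 2. The loss.} Allocating to the nominee, and keeping the good when there is none, loses at most $D/N$ at every type profile. Under truth-telling, the mechanism departs from this rule in only two events. The nominee is ineligible with probability at most $n/N$. The principal does not consult the nomination with probability $n/(N+n)\le n/N$. The loss never exceeds $D$, and $N\ge M/8$. Hence
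\[
Y^{FB}-Y\le(2n+1)D/N\le8(2n+1)D/M.
\]

\textbf{Step 3. The observed draw and the orders.} If the principal observes the draw, let $M=m$, take $\omega$ uniform on $\mathbb Z_m$, set $z_i=\omega$ for all $i$, and omit the shares. Steps 1 and 2 are unchanged. The two orders now follow from Proposition \ref{prop:lower}, $\Ent(\pi)\le\log m$ and $\lfloor m^{1/n}\rfloor\ge m^{1/n}/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Let $v=\max\{e_m,\bar t-c\}>R$. Since $s_i-c\le v$,
\[
p_i(s_i-R)-q_ic\le p_i(v-R)+u_i(s_i-v)^+-p_i(v-s_i)^+.
\]
Since $v\ge e_m$, we have $(m-1)\E(t-v)^+\le v-\mu$. So, for every draw,
\[
m\,\E_\omega(s_i-v)^+\le\E_\omega(s_i-v)^++v-\mu=\E_\omega(v-s_i)^+.
\]
Lemma \ref{lem:guess} with $\theta_\omega=1/m$ gives $\E[u_i(s_i-v)^+]\le\E[p_i(v-s_i)^+]$. Hence $Y\le v-R$.

Full information with the always-check mechanism yields a payoff that tends to $\bar t-c-R$. It remains to treat $e_m>\bar t-c$. Let each estimate be the mean of the type given its side of $e_m$. Agent $n$ is a witness who never receives the good, and the others hold the password above $e_m$. Allocate the good unchecked to a uniformly chosen agent among those whose labels match the witness's, if any.

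Under truth-telling, the other agents' match indicators are independent of $(\omega,x_i)$. So $i$ only wants to maximize his chance of naming $\omega$, and \eqref{eq:IC} holds. The pairs of type and match indicator are independent across agents, and
\[
\E[(t_i-e_m)\one\{\lambda_i=\omega\}]=\E(t-e_m)^+-\tfrac1m\E(e_m-t)^+=0.
\]
The recipient's expected type is therefore $e_m$. Nobody matches with probability at most $(1-1/m)^{n-1}$, so the payoff tends to $e_m-R$.
\end{proof}

\section{Signals without labels}\label{sec:labels}

In CHY a signal is a bare estimate. The next lemma moves labels into the last digits of the estimates.

\begin{lemma}\label{lem:labels}
Consider an $m$-lottery with finitely many signals, in which every estimate has positive variance under every draw. For any mechanism with payoff $Y$ and any $\delta>0$, there are an $m$-lottery without labels and a mechanism with payoff at least $Y-\delta$. The same holds when the principal observes the draw.
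\end{lemma}

\begin{proof}
Discard signals of probability zero, and let the principal keep the good if one is reported. With a small probability $\eta>0$, replace the mechanism by one that selects and checks a uniformly chosen agent. Each of the finitely many remaining constraints in \eqref{eq:IC} now has slack at least $\eta/n$. They survive if signal probabilities are multiplied by factors close to one.

Fix an agent and omit his index. Rename signal $x=(s,\lambda)$ as the number
\[
\tilde s=(1-\eta)s+\eta\mu+\xi(x),
\]
where $\xi$ is small and makes the renaming one-to-one. Under draw $\omega$, multiply the probability of $x$ by $1+\zeta_\omega(s-\mu)$, where
\[
\zeta_\omega=-\frac{\E_\omega\xi}{(1-\eta)\E_\omega(s-\mu)^2+\E_\omega[\xi(s-\mu)]}.
\]
Then $\zeta_\omega\to0$ as $\xi\to0$. The new probabilities sum to one, and $\tilde s$ has mean $\mu$ under every draw.

At $\xi=0$, for every $z$ in the interior of $T$,
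\[
\E_\omega(z-\tilde s)^+\le(1-\eta)\E(z-t)^++\eta(z-\mu)^+<\E(z-t)^+.
\]
Choose a compact interval $J$ in the interior of $T$ whose own interior contains all values of $\tilde s$ at $\xi=0$. For small $\xi$, the strict inequality persists on $J$. Outside $J$, the left side equals $(z-\mu)^+\le\E(z-t)^+$. So the new distribution is a mean-preserving contraction of $F$, and an unbiased experiment generates it \citep{b53}.

Do this for every agent. The renamed mechanism is incentive compatible for small $\xi$, and its payoff tends to $Y$ as first $\xi$ and then $\eta$ tend to zero.
\end{proof}

The labeled lotteries in Propositions \ref{prop:upper} and \ref{prop:many} satisfy the hypotheses of Lemma \ref{lem:labels}. So does the one in Proposition \ref{prop:principal}, once each type is replaced by its conditional mean on a fine finite partition with $R$ and $r_i$ among its cut points. This replacement preserves \eqref{eq:IC} and changes the payoff by an arbitrarily small amount. Hence the threshold $m^P$, both orders of convergence and the many-agent limit are the same when signals must be bare estimates.

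\end{document}
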